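# BINARY SELF-SELECTIVE MENUS OF VOTING RULES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a finite menu of voting rules *binary self-selective* if, at every strict preference profile over $\tau\geqslant3$ alternatives, some rule on the menu selects itself in a head-to-head vote against each neutral rival. We study menus of unanimous and neutral rules, none of which is dictatorial in two-alternative elections. In Theorem 1, we show that such a menu needs at least $\tau-2$ rules, whatever the number $n$ of voters. In Theorem 2, we show that $\tau-1$ rules suffice whenever $2^{n-1}\geqslant\tau$. If the rules satisfy no veto power in two-alternative elections, the answer is exact: a menu exists if and only if $n\geqslant\tau+1$, and its least size is then $\tau-1$. The lower bounds do not assume monotonicity and use the Borsuk–Ulam theorem. In Theorem 3, we show that if two-alternative elections are decided by weighted majority and no voter holds more than a fixed share $\alpha<1/2$ of the weight, then the least size has order $\tau^{\lceil1/(2\alpha)\rceil}$, provided there are enough voters.

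*JEL codes:* D71, D72.

## 1. Introduction

Constitutions seldom rely on a single voting rule. Switzerland decides referenda on federal statutes by a majority of the popular vote, but constitutional amendments also need a majority of the cantons. The Council of the European Union acts by simple majority, qualified majority or unanimity, depending on the matter at hand. A society with several rules at its disposal need not ask that any one of them always be stable. It may be content if, whatever its preferences, one of them would survive every proposal to replace it.

For a single rule, stability is incompatible with democracy. Koray (2000, Theorem 2) shows that, on the unrestricted strict preference domain, a unanimous and neutral rule that selects itself from every finite set of neutral rules containing it is dictatorial. Hermida-Rivera and Kerman (2025, Corollary 1) reach the same conclusion from *binary self-selectivity*, which involves one rival at a time. They also show that the Condorcet rule is binary self-selective on the domain of profiles with a strong Condorcet winner. Thus one non-dictatorial rule can be self-selective on part of the unrestricted domain, but not on all of it. We ask how many such rules are needed to cover all of it.

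With $\tau\geqslant3$ alternatives and enough voters, the answer is $\tau-1$, up to an error of at most one. Throughout, the rules are unanimous and neutral, and none is dictatorial in two-alternative elections. In Theorem 1, we show that any $r$ such rules fail to be self-selective *at one and the same profile* once there are $r+3$ alternatives. If all of them satisfy no veto power in two-alternative elections, or none does, then $r+2$ alternatives suffice. The case $r=1$ gives back the impossibility result of Hermida-Rivera and Kerman. In Theorem 2, we construct menus of $\tau-1$ rules, which shows how far that result can be extended.

Corollary 1 gives the exact answer under no veto power, and Corollary 2 restates the general answer in terms of restricted domains. We do not close the gap between $\tau-2$ and $\tau-1$ for menus in which some rules satisfy no veto power and others violate it.

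Our smallest menus concentrate power. In Theorem 3, we measure the cost of avoiding this within the class of weighted majorities. Capping each voter's share of the weight at a fixed $\alpha<1/2$ raises the least size from linear in $\tau$ to order $\tau^{\lceil1/(2\alpha)\rceil}$.

Sets of rules have appeared before in this literature. Diss and Merlin (2010), following work of Houy, compute the probability that some member of a triplet of scoring rules selects itself from that triplet. Koray and Şenocak (2024) study *selection-closed* families, in which each member must select some member of the family. Koray and Unel (2003) and Koray and Slinko (2008) instead restrict the rivals of a single rule. We keep all neutral rivals, require that some member select itself, and count members. To our knowledge, this number has not been studied. Applying Arrow's (1951) theorem to one rule after another, replacing each winner by a three-cycle, gives a lower bound of only about $\tau/2$. For majority committees of $2k-1$ voters, a union bound applied to Sauermann (2022, Theorem 2) gives order $\tau^{k-1}$, which Theorem 3 improves to $\tau^k$.

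Our proofs borrow from hypergraph coloring. For rules that are monotone in two-alternative elections, Theorem 1 follows by combining the cyclic profiles of Nakamura (1979) with Dol'nikov's (1988) extension of the Lovász (1978) theorem on Kneser graphs. The first menu in Theorem 2 is modeled on the standard optimal coloring of the Kneser graph of pairs. The main work lies in doing without monotonicity, which neither Koray nor Hermida-Rivera and Kerman assume. For this we prove Lemma 2, which contains both Dol'nikov's theorem and Seymour's (1974) theorem that a minimal non-two-colorable hypergraph has at least as many edges as vertices. Its proof uses the standard equivariant extension method (see Matoušek, 2003). The lower bound in Theorem 3 uses random coloring followed by alteration, as in Alon (1985).

Section 2 sets up the environment, Section 3 states the axioms, and Section 4 proves the results.

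## 2. Environment

Let $N=\{1,\dots,n\}$ be the *voter set*, where $n\geqslant2$. Its subsets are *coalitions*. For each $\tau\in\mathbb N$, let $A_\tau$ be a set of $\tau$ *alternatives*. A *profile* $P=(P_i)_{i\in N}$ on a finite set gives each voter a strict linear order on that set. We write
$$N_P(x,y)=\{i\in N\mid xP_iy\}.$$
A *voting rule* $\sigma$ selects an alternative $\sigma(P)\in A_\tau$ for every $\tau\in\mathbb N$ and every profile $P$ on $A_\tau$.

A *game* is a family $W$ of coalitions such that $N\in W$ and, for every coalition $X$, exactly one of $X$ and $N\setminus X$ belongs to $W$. Members of $W$ are *winning* and all other coalitions are *losing*. We do not require supersets of winning coalitions to be winning. At a profile $P$, we say that $x$ *beats* $y$ in $W$ if $N_P(x,y)\in W$. A *winner* of $W$ is an alternative that beats every other alternative. There is at most one winner.

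A game is *dictatorial* if it equals $\{X\mid i\in X\}$ for some voter $i$. It is a *weighted majority game* if the voters can be given non-negative *shares* summing to one, with no coalition holding exactly $1/2$, so that the winning coalitions are those holding more than $1/2$.

Let $C_1,\dots,C_h$, where $h\geqslant2$, be pairwise disjoint and possibly empty coalitions whose union is $N$. Their *cyclic profile* is the profile $P$ on $\{x_1,\dots,x_h\}$ at which the voters in $C_\ell$ have the ranking $x_\ell,x_{\ell+1},\dots,x_{\ell-1}$, with indices taken modulo $h$. It satisfies
$$N_P(x_\ell,x_{\ell-1})=C_\ell\qquad\text{for all }\ell. \tag{1}$$
Hence a game in which every $C_\ell$ is losing has no winner at this profile.

## 3. Axioms

**Axiom 1 (Unanimity).** A voting rule is *unanimous* if it selects an alternative whenever all voters rank it first.

**Axiom 2 (Neutrality).** A voting rule $\sigma$ is *neutral* if $\sigma(\mu P)=\mu(\sigma(P))$ for every profile $P$ and every permutation $\mu$ of the alternatives, where $\mu P$ is the relabeled profile.

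A neutral rule can be applied to a profile on any finite non-empty set by labeling the elements of that set arbitrarily. Given a unanimous and neutral rule $\sigma$, let $W_\sigma$ consist of the coalitions $X$ such that $\sigma$ selects $x$ from $\{x,y\}$ when exactly the voters in $X$ prefer $x$. The two axioms make $W_\sigma$ a game, which we call the *game of $\sigma$*.

**Axiom 3 (Binary non-dictatorship).** A unanimous and neutral rule $\sigma$ is *binary non-dictatorial* if $W_\sigma$ is not dictatorial.

**Axiom 4 (No veto power).** A game satisfies *no veto power* if every one-voter coalition is losing. A unanimous and neutral rule satisfies *no veto power* if its game does.

Axiom 4 is Maskin's (1999) condition restricted to two alternatives, and it implies Axiom 3. The converse holds when $W_\sigma$ is closed under supersets, since a winning singleton then makes the game dictatorial.

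Voters judge rules by their outcomes. Let $P$ be a profile on $A_\tau$ and let $F$ be a finite set of neutral rules. A profile $\boldsymbol P$ on $F$ is *compatible* with $P$ if, for all $i\in N$ and all $\sigma,\sigma'\in F$,
$$\sigma(P)\,P_i\,\sigma'(P)\quad\Longrightarrow\quad\sigma\,\boldsymbol P_i\,\sigma'.$$
The next axiom states the conditions of Hermida-Rivera and Kerman (2025) and Koray (2000) one profile at a time.

**Axiom 5 (Self-selectivity at a profile).** A neutral rule $\sigma$ is *binary self-selective at $P$* if, for every neutral rule $\sigma'\neq\sigma$, some compatible profile $\boldsymbol P$ on $\{\sigma,\sigma'\}$ satisfies $\sigma(\boldsymbol P)=\sigma$. It is *universally self-selective at $P$* if the same holds with $\{\sigma,\sigma'\}$ replaced by any finite set of neutral rules containing $\sigma$.

A *menu* is a finite set of unanimous and neutral voting rules.

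**Axiom 6 (Self-selectivity of a menu).** A menu is *binary self-selective for $\tau$ alternatives* if, at every profile on $A_\tau$, at least one of its members is binary self-selective. *Universally self-selective* menus are defined in the same way.

**Example.** Consider five voters and the three weighted majority games in Table 1. Attach to each game the rule that selects its winner if there is one, and voter 1's top alternative otherwise.

*Table 1. Voting weights*

| | Voter 1 | Voter 2 | Voter 3 | Voter 4 | Voter 5 |
|---|---|---|---|---|---|
| $W_1$ | 3 | 1 | 1 | 1 | 1 |
| $W_2$ | 0 | 2 | 1 | 1 | 1 |
| $W_3$ | 0 | 0 | 1 | 1 | 1 |

With four alternatives, two voters have the same top alternative. Every pair of voters is winning in one of the three games, so this alternative is the winner of that game. By Lemma 1 below, the menu is binary self-selective for four alternatives. With five alternatives, none of the games has a winner at the cyclic profile of $\{1\},\dots,\{5\}$, and the menu fails.

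## 4. Results

We first translate self-selectivity into a statement about games. Given a game $W$, let $\sigma_W$ select the winner of $W$ if there is one, and voter 1's top alternative otherwise. This rule is unanimous and neutral, and its game is $W$.

**Lemma 1.**

1. *If a unanimous and neutral rule $\sigma$ is binary self-selective at $P$, then $\sigma(P)$ is the winner of $W_\sigma$ at $P$.*
2. *If a game $W$ has a winner at $P$, then $\sigma_W$ is universally, and hence binary, self-selective at $P$.*

*Proof.* For part 1, take $y\neq\sigma(P)$ and suppose that voter 1 ranks $y$ in position $\ell$. Let $\sigma'$ always select voter 1's $\ell$-th alternative, or her last one if there are fewer than $\ell$. Then $\sigma'$ is neutral and $\sigma'(P)=y$. There is only one compatible profile on $\{\sigma,\sigma'\}$, and at this profile exactly the voters in $N_P(\sigma(P),y)$ prefer $\sigma$. Since $\sigma$ selects itself, this coalition is winning.

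For part 2, let $x$ be the winner and let $F$ be a finite set of neutral rules containing $\sigma_W$. Fix a linear order on $F$ that puts $\sigma_W$ first, and use it to break every voter's ties between rules with the same outcome. At the resulting compatible profile, $\sigma_W$ is preferred to a rival $\sigma'$ by $N$ if $\sigma'(P)=x$, and by $N_P(x,\sigma'(P))$ otherwise. Both coalitions are winning. Thus $\sigma_W$ is the winner of $W$ at this profile, and it selects itself. ∎

In particular, a rule with a dictatorial game can be binary self-selective only where it selects the dictator's top alternative. This is why Axiom 3 is the relevant form of non-dictatorship.

The next lemma is the topological step. A family of coalitions is *increasing* if it is closed under supersets.

**Lemma 2.** *Let $V_1,\dots,V_r$ be increasing families of non-empty coalitions. Then there are disjoint coalitions $S$ and $T$ such that*

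- *(a) for every $j$, we have $S\in V_j$ if and only if $T\in V_j$;*
- *(b) at least $n-|S|-|T|$ indices $j$ satisfy $S\notin V_j$.*

*Proof.* If $r\geqslant n$, take $S=T=\emptyset$. Otherwise, let $V_j$ be the family of all coalitions for $r<j\leqslant n-1$. These extra families affect neither (a) nor (b). Suppose that no pair satisfies both conditions.

Let $\Gamma$ be the boundary of the cross-polytope $\operatorname{conv}\{\pm e_1,\dots,\pm e_n\}\subseteq\mathbb R^n$, which is a centrally symmetric $(n-1)$-sphere. Its non-empty faces are the simplices
$$\Gamma(S,T)=\operatorname{conv}\bigl(\{e_i\mid i\in S\}\cup\{-e_i\mid i\in T\}\bigr),$$
where $S$ and $T$ are disjoint and not both empty. For each such pair, define
$$K(S,T)=\bigl\{v\in\mathbb R^{n-1}\setminus\{0\}\;\big|\;\text{for all }j:\ v_j>0\Rightarrow S\in V_j,\ \ v_j<0\Rightarrow T\in V_j\bigr\}.$$
Then $K(T,S)=-K(S,T)$. Since the families are increasing, $K(S',T')\subseteq K(S,T)$ whenever $S'\subseteq S$ and $T'\subseteq T$.

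Let $d=|S|+|T|-1$ be the dimension of $\Gamma(S,T)$. We claim that $K(S,T)$ is non-empty and that, if $d\geqslant1$, every continuous map from a $(d-1)$-sphere into $K(S,T)$ extends to the $d$-ball. There are two cases.

- Suppose that (a) fails at some $j$, say with $S\in V_j$ and $T\notin V_j$. Then the $j$-th unit vector lies in $K(S,T)$, and $v_j\geqslant0$ throughout $K(S,T)$. The segment from any point of $K(S,T)$ to this unit vector respects the sign conditions and avoids the origin. Hence $K(S,T)$ is contractible.
- Suppose that (a) holds, so that (b) fails. Then at most $n-|S|-|T|-1$ indices satisfy $S\notin V_j$. Hence at least $|S|+|T|=d+1$ of the $n-1$ indices satisfy $S,T\in V_j$. So $K(S,T)$ is a coordinate subspace of dimension at least $d+1$ with its origin removed. It is therefore homotopy equivalent to a sphere of dimension at least $d$.

The claim follows in both cases.

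We now construct, by induction on the dimension of faces, a continuous map $\varphi$ on $\Gamma$ such that $\varphi(-u)=-\varphi(u)$ and $\varphi(\Gamma(S,T))\subseteq K(S,T)$. From each pair of opposite faces of dimension $d$, choose one face $\Gamma(S,T)$. If $d=0$, send it to any point of $K(S,T)$. If $d\geqslant1$, its boundary is already mapped into $K(S,T)$, and the claim lets us extend $\varphi$ over the face. Define $\varphi$ on the opposite face by $\varphi(-u)=-\varphi(u)$.

The result is a continuous odd map from an $(n-1)$-sphere to $\mathbb R^{n-1}$ that never vanishes. The Borsuk–Ulam theorem states that no such map exists. ∎

**Theorem 1.** *Let $n\geqslant2$ and $\tau\geqslant3$. Let $\mathcal M$ be a menu of binary non-dictatorial rules that is binary self-selective for $\tau$ alternatives. Then*
$$|\mathcal M|\geqslant\tau-2.$$
*If every member of $\mathcal M$ satisfies no veto power, or if no member does, then*
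$$|\mathcal M|\geqslant\tau-1.$$

*Proof.* Let $W_1,\dots,W_r$ be the games of the members of $\mathcal M$, listed with repetitions. By Lemma 1, it suffices to find a profile on $A_\tau$ at which none of them has a winner, assuming $\tau\geqslant r+3$ in general and $\tau\geqslant r+2$ in the two special cases.

Call a game *exposed* at a profile $P$ if, for every alternative $x$, there is an alternative $y$ such that $N_P(y,x)$ *contains* a winning coalition. A game with no winner is exposed. The converse can fail, because games need not be closed under supersets. The proof consists of three claims:

1. an exposed game can be deprived of its winner by adding one alternative;
2. the games with no veto power can be exposed at a suitable cyclic profile;
3. the remaining games can then be exposed as well.

**Claim 1.** *Suppose that all $r$ games are exposed at a profile on $h$ alternatives, and that at least $c$ of them have no winner there. Then, for every $\tau\geqslant h+r-c$, there is a profile on $\tau$ alternatives at which none of them has a winner.*

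Suppose that a game $W_j$ has a winner $x$ at the current profile $P$. Choose an alternative $y$ and a coalition $X\in W_j$ with $X\subseteq N_P(y,x)$. Add a new alternative $p$, which the voters in $X$ rank immediately above $x$ and all other voters rank last.

Every voter prefers $y$ to $p$, so $y$ beats $p$ in every game. Comparisons between old alternatives are unchanged. Hence all games remain exposed, and no game acquires a new winner. Exactly the voters in $X$ prefer $p$ to $x$, so $W_j$ now has no winner.

After at most $r-c$ such steps, no game has a winner. Any further alternatives can be placed at the bottom of every ranking. This proves Claim 1.

**Claim 2.** *For some $h\geqslant2$, there is a profile on $h$ alternatives at which every $W_j$ satisfying no veto power is exposed, and at least $h-2$ of these games have no winner.*

For each such game, let $V_j$ be the family of coalitions that contain a member of $W_j$. It is increasing and does not contain $\emptyset$. Apply Lemma 2 to these families to obtain $S$ and $T$. Write $N\setminus(S\cup T)=\{d_1,\dots,d_{h-2}\}$, and let $P$ be the cyclic profile of
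$$S,\ T,\ \{d_1\},\ \dots,\ \{d_{h-2}\}.$$
By Lemma 2(a), there are two possibilities for each of the games.

- If $S,T\notin V_j$, then $S$ and $T$ are losing in $W_j$. So is every singleton, by no veto power. By (1), $W_j$ has no winner. By Lemma 2(b), at least $h-2$ games are of this kind.
- If $S,T\in V_j$, then both $S$ and $T$ contain winning coalitions. We have $N_P(x_1,x)\supseteq S$ for every $x\neq x_1$, and $N_P(x_2,x_1)\supseteq T$. Hence $W_j$ is exposed.

This proves Claim 2.

**Claim 3.** *Let $Q$ be a profile on a set $A$ of $h\geqslant1$ alternatives at which every $W_j$ satisfying no veto power is exposed, and at least $c$ of these games have no winner. Then, for some $s\geqslant0$, there is a profile on $h+s+1$ alternatives at which all $r$ games are exposed and at least $c+s$ have no winner.*

Every game that violates no veto power has a winning singleton. Choose an inclusion-minimal coalition $L$ such that each of these games has a winning singleton $\{k\}$ with $k\in L$, and let $s=|L|$.

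By minimality, for each $k\in L$ one of the games, say $W^k$, satisfies
$$\{k\}\in W^k\qquad\text{and}\qquad\{\ell\}\notin W^k\quad\text{for all }\ell\in L\setminus\{k\}.$$
These $s$ games are distinct, and they violate no veto power.

We will use the following observation. In a non-dictatorial game, every voter belongs to some losing coalition. Indeed, if all coalitions containing voter $k$ were winning, then all other coalitions would be losing, and the game would be dictatorial. For each $k\in L$, choose a coalition $B_k\ni k$ that is losing in $W^k$.

Add to $A$ an alternative $z$ and an alternative $t_k$ for each $k\in L$. Let $P$ be a profile at which voter $i$ ranks, from top to bottom:

1. $t_i$, if $i\in L$;
2. the alternatives in $A$, ordered as in $Q_i$;
3. the alternatives $t_k$ with $k\neq i$ and $i\in B_k$, in any order;
4. $z$;
5. the alternatives $t_k$ with $i\notin B_k$, in any order.

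For all $x\in A$ and $k\in L$, we then have
$$N_P(t_k,x)=\{k\},\qquad N_P(t_k,z)=B_k,\qquad N_P(x,z)=N. \tag{2}$$
We check three kinds of games.

- In a game with no veto power, (2) shows that each $x\in A$ beats $z$ and every $t_k$. So the game remains exposed, and it has no winner if it had none at $Q$.
- In $W^k$, the alternative $t_k$ beats every $x\in A$, and $z$ beats $t_k$. Each $x\in A$ beats $z$ and every $t_\ell$ with $\ell\neq k$. So $W^k$ has no winner.
- Any remaining game has a winning singleton $\{k\}$ with $k\in L$. Hence $t_k$ beats every $x\in A$, and each such $x$ beats $z$. For $\ell\in L$, we have $N_P(x,t_\ell)=N\setminus\{\ell\}$. This coalition contains the complement of a losing coalition containing $\ell$, and that complement is winning. So the game is exposed.

This proves Claim 3.

We now combine the claims. In general, Claims 2 and 3 give a profile on $h+s+1$ alternatives at which all games are exposed and at least $h-2+s$ have no winner. Claim 1 then applies whenever
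$$\tau\geqslant(h+s+1)+r-(h-2+s)=r+3.$$
If every game satisfies no veto power, apply Claim 1 directly after Claim 2. This requires only $\tau\geqslant h+r-(h-2)=r+2$. If no game satisfies no veto power, apply Claim 3 with $h=1$ and $c=0$, and then Claim 1. This requires only $\tau\geqslant(s+2)+r-s=r+2$. ∎

A one-rule menu always falls under one of the two special cases. Hence a unanimous and neutral rule that is binary self-selective at every profile has a dictatorial game, and by Lemma 1 it always selects the dictator's top alternative. This is the impossibility result of Hermida-Rivera and Kerman (2025, Corollary 1).

We next show that the lower bound $\tau-1$ is attained, even under universal self-selectivity.

**Theorem 2.** *Let $\tau\geqslant3$.*

1. *If $n\geqslant\tau+1$, there is a menu of $\tau-1$ rules that is universally self-selective for $\tau$ alternatives and whose games are weighted majority games with no veto power.*
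2. *If $2^{n-1}\geqslant\tau$, there is a menu of $\tau-1$ binary non-dictatorial rules that is universally self-selective for $\tau$ alternatives.*

*Proof.* By Lemma 1, it suffices in each part to find $\tau-1$ games of the stated kind such that, at every profile on $A_\tau$, one of them has a winner.

**Statement 1.** *Such games exist under the assumption of part 1.*

For $1\leqslant j\leqslant\tau-1$, let $W_j$ give weight $\tau-j$ to voter $j$, weight one to each of the voters $j+1,\dots,\tau+1$, and weight zero to everyone else. The total weight is $2(\tau-j)+1$. So a coalition wins if and only if its weight is at least $\tau-j+1$, and no singleton wins.

At any profile on $A_\tau$, two voters $i<i'\leqslant\tau+1$ have the same top alternative $x$. If $i\leqslant\tau-1$, then $\{i,i'\}$ is winning in $W_i$. Otherwise, $\{i,i'\}=\{\tau,\tau+1\}$ is winning in $W_{\tau-1}$. Weighted majority games are closed under supersets, so $x$ is the winner of that game.

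**Statement 2.** *Such games exist under the assumption of part 2.*

There are $2^{n-1}-1\geqslant\tau-1$ coalitions other than $N$ that contain voter 1. Choose distinct ones $B_1,\dots,B_{\tau-1}$. Let $W_j$ be obtained from the dictatorial game of voter 1 by making $B_j$ losing and $N\setminus B_j$ winning. It differs from that game on exactly two coalitions. Since $n\geqslant3$, any two dictatorial games differ on $2^{n-1}\geqslant4$ coalitions. Hence $W_j$ is not dictatorial.

Fix a profile $P$ on $A_\tau$, and let $x$ and $y$ be voter 1's first and second alternatives. If some $B_j$ differs from $N_P(x,a)$ for every $a\neq x$, then $x$ is the winner of $W_j$.

Otherwise, the $\tau-1$ coalitions $N_P(x,a)$, with $a\neq x$, are exactly $B_1,\dots,B_{\tau-1}$. In particular, they are distinct. Let $N_P(x,y)=B_j$, so that $y$ beats $x$ in $W_j$. Take any $a\notin\{x,y\}$, and suppose that $N_P(y,a)=B_j$. Then the voters in $B_j$ rank $x$ above $y$ above $a$, and all other voters rank these three alternatives in reverse. This gives $N_P(x,a)=B_j$, contradicting distinctness.

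So $N_P(y,a)$ contains voter 1 and differs from $B_j$, and is therefore winning in $W_j$. Thus $y$ is the winner of $W_j$. ∎

**Corollary 1.** *Let $\tau\geqslant3$. There is a menu of rules with no veto power that is binary self-selective for $\tau$ alternatives if and only if $n\geqslant\tau+1$. In that case, the least size of such a menu is exactly $\tau-1$. The same statements hold for universal self-selectivity.*

*Proof.* Suppose that $n\leqslant\tau$. Consider the cyclic profile of the $n$ singletons and $\tau-n$ empty coalitions. By (1), no game with no veto power has a winner there, so Lemma 1 rules out every such menu. If $n\geqslant\tau+1$, combine Theorem 1 with part 1 of Theorem 2. ∎

Hermida-Rivera and Kerman (2025) work with rules defined on restricted domains, and our results can be stated in those terms. A *domain* is a set of profiles, on any numbers of alternatives, that is closed under relabeling alternatives. A neutral rule defined on a domain is *binary self-selective* if it satisfies Axiom 5 at every profile in the domain, where rivals are defined on the same domain and the compatible profile must belong to it. The rule is *dictatorial* if it selects the same voter's top alternative throughout the domain.

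Call a domain *viable* if it carries a unanimous, neutral, non-dictatorial and binary self-selective rule. For $n\geqslant3$, their Theorem 2 shows that the profiles with a strong Condorcet winner form a viable domain.

**Corollary 2.** *Let $\tau\geqslant3$ and $2^{n-1}\geqslant\tau$. The least number of viable domains whose union contains every profile on $A_\tau$ is $\tau-2$ or $\tau-1$.*

*Proof.* Take a viable domain together with its rule. The choices of this rule at the two-alternative profiles in the domain determine which coalition wins in some of the pairs $\{X,N\setminus X\}$. Complete these choices to a game $W$.

The argument for part 1 of Lemma 1 shows that the rule selects the winner of $W$ at every profile in the domain. Since the rule is not dictatorial, neither is $W$. The lower bound now follows from the proof of Theorem 1.

Conversely, let $W$ be a non-dictatorial game. The profiles at which $W$ has a winner form a domain that contains all two-alternative profiles. By the argument for part 2 of Lemma 1, the restriction of $\sigma_W$ makes this domain viable. The upper bound now follows from the games in part 2 of Theorem 2. ∎

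In the first menu of Theorem 2, one game gives voter 1 the share $(\tau-1)/(2\tau-1)$, which tends to $1/2$. Our last result shows that this is necessary: a linear-size menu of weighted majorities cannot keep all shares bounded away from $1/2$.

Given $0<\alpha<1/2$, call a menu *$\alpha$-capped* if the game of each member is a weighted majority game in which every share is at most $\alpha$.

**Theorem 3.** *Let $0<\alpha<1/2$ and $\tau\geqslant3$. Set $k=\lceil1/(2\alpha)\rceil$ and $\eta=\tfrac12-(k-1)\alpha>0$.*

1. *For every $n$, an $\alpha$-capped menu that is binary self-selective for $\tau$ alternatives has more than $\tfrac12\bigl(\eta\lfloor\tau/2\rfloor\bigr)^k$ members.*
2. *If $n\geqslant k\tau+1$, there is an $\alpha$-capped menu with at most $\binom{k\tau+1}{k}$ members that is universally self-selective for $\tau$ alternatives.*

*Hence, for fixed $\alpha$ and $n\geqslant k\tau+1$, the least size of such a menu is $\Theta(\tau^k)$.*

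*Proof.* We treat the two parts in turn.

**Statement 1.** *The lower bound holds.*

Let $h=\lfloor\tau/2\rfloor$, and consider $r\leqslant(\eta h)^k/2$ weighted majority games in which every share is at most $\alpha$. Assign each voter independently and uniformly to one of $h$ classes.

Fix a class $C$ and one of the games, with shares $(\omega_i)_{i\in N}$. Let
$$Z=\sum\omega_{i_1}\cdots\omega_{i_k},$$
where the sum runs over ordered $k$-tuples of distinct voters in $C$. Each tuple of distinct voters lies in $C$ with probability $h^{-k}$, so $\mathbb E[Z]\leqslant h^{-k}$.

If $C$ is winning, then removing at most $k-1$ voters from $C$ leaves a total share greater than $\eta$. Summing over $i_k,\dots,i_1$ in turn gives $Z\geqslant\eta^k$. By Markov's inequality, $C$ is winning with probability at most $(\eta h)^{-k}$.

The expected number of games with a winning class is therefore at most $rh(\eta h)^{-k}\leqslant h/2$. Fix an assignment at which at most $h/2$ games have a winning class.

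We treat these games one at a time. If such a game still has a winning class $C$, it has only one, because its winning coalitions pairwise intersect. Choose a minimal winning coalition $X\subseteq C$ and a voter $d\in X$. Split $C$ into
$$\{d\},\qquad X\setminus\{d\},\qquad C\setminus X.$$
The first part is losing because $\alpha<1/2$, the second by minimality, and the third because it is disjoint from $X$. Splitting creates no winning class in a game that had none, since these games are closed under supersets.

We end with at most $h+2(h/2)\leqslant\tau$ classes, each losing in every game. Add empty classes until there are $\tau$. By (1), no game has a winner at the resulting cyclic profile. Lemma 1 gives the lower bound.

**Statement 2.** *The upper bound holds.*

Fix a set $I$ of $k\tau+1$ voters, and let $q=|I|-k$. For each $k$-element set $J\subseteq I$, give weight $q-1$ to each member of $J$, weight $k$ to each member of $I\setminus J$, and weight zero to everyone else. The total weight is $k(2q-1)$.

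The positive shares are
$$\frac{q-1}{k(2q-1)}\qquad\text{and}\qquad\frac1{2q-1}.$$
Since $q\geqslant2k+1$, both are strictly below $1/(2k)\leqslant\alpha$. The set $J$ together with any other member of $I$ has share $q/(2q-1)>1/2$. Perturb the shares within $I$ slightly, preserving these strict inequalities, so that no coalition holds exactly $1/2$. Let $W_J$ be the resulting game.

At any profile on $A_\tau$, some $k+1$ voters in $I$ have the same top alternative. If $J$ consists of $k$ of these voters, then that alternative is the winner of $W_J$. By Lemma 1, the rules $\sigma_{W_J}$ form the required menu. ∎
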